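# Retractions and Simple Connectedness for Normally $\omega(\cdot)$-Regular Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Every set is normally $\omega(\cdot)$-regular for $\omega(t)=t$. We ask what survives of the topology of convex sets when $\omega$ merely stays below this trivial modulus. For Clarke normals, the inequality $\omega(t)<t$ for all $t>0$ makes a nonempty closed subset of $\mathbb R^n$ a retract of $\mathbb R^n$. A local form of this result gives a finite-dimensional Robinson-Ursescu theorem with continuous solutions. For Fréchet normals and $\omega(t)=\sigma t$ with $\sigma<1$, a nonempty closed subset of a Hilbert space is simply connected. It need not be contractible: every sphere of dimension at least two has the homotopy type of such a set, for some $\sigma<1$ and in some Euclidean space.

**Keywords** Normal regularity · Subsmoothness · Absolute retract · Simple connectedness · Metric regularity

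**Mathematics Subject Classification** 49J52 · 49J53 · 54C55

## 1 Introduction

Let $S$ be a nonempty closed subset of $\mathbb R^n$. When $S$ is convex, the metric projection retracts the whole space onto it. In 1959, H. Federer [7] obtained such a retraction on a neighborhood of each set of positive reach. Both classes are described by an inequality

$$\langle v,x'-x\rangle\le\|v\|\,\omega(\|x'-x\|)\quad\text{for all }x,x'\in S\text{ and all normals }v\text{ to }S\text{ at }x,\tag{1.1}$$

with $\omega=0$ and $\omega(t)=t^2/2r$ respectively. Moduli $\omega(t)=o(t)$ lead to the subsmooth sets of D. Aussel, A. Daniilidis and L. Thibault [2], and $\omega(t)=\sigma t$ leads to the $(\sigma,\delta)$-subsmooth sets of X.Y. Zheng and Q.H. He [16]. The general property (1.1), called normal $\omega(\cdot)$-regularity, is due to S. Adly, F. Nacry and L. Thibault [1].

In 2024, F. Nacry, V.A.T. Nguyen and J. Venel [14] proved that this property passes from the graph of a multimapping $M$ to a solution set $M^{-1}(\overline y)$, under metric subregularity or under an openness condition. Two things change on the way. The modulus grows, from $\omega$ to $(1+\rho)\omega$ in [14, Proposition 4.1], and an assumption on Clarke normals becomes a conclusion on Fréchet normals. Since every set satisfies (1.1) with $\omega(t)=t$, this raises a question:

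*What does (1.1) say about the topology of $S$ when $\omega$ is only known to stay below the trivial modulus, and does the answer depend on the normal cone?*

The available tools handle small moduli. If $\omega(t)=\sigma t$ with $\sigma<1/\sqrt2$, then $S$ is paraconvex in the sense of E. Michael [12], hence an absolute retract (see Remark 2.1). Neighborhood retractions are also obtained when the generalized gradient of the distance function stays away from zero near $S$ (see [5]). A. Jourani and E. Vilches [10] established that condition for uniformly subsmooth sets. More recently, A.S. Lewis, A. Nicolae and T. Tian [11] constructed almost straight paths in amenable and prox-regular sets. We know of no earlier retraction or simple connectedness theorem covering all $\sigma<1$.

We first show that, for Clarke normals in $\mathbb R^n$, no smallness is needed. If $\omega(t)<t$ for all $t>0$, there is a continuous mapping $R:\mathbb R^n\to S$ with

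$$\|R(z)-z\|\le 2^{n+4}\,d(z,S)\quad\text{for all }z\in\mathbb R^n.$$

It is even enough that no Clarke normal ray meets $S$ a second time. The theorem has a local form, which we apply to the openness condition of [14]. In finite dimensions, and provided $\omega(t)<t$ near zero, that condition yields solutions of $y\in M(x)$ which depend continuously on the data and realize the metric regularity estimate.

For Fréchet normals the answer is different. If $\omega(t)=\sigma t$ with any $\sigma<1$, we prove that $S$ is simply connected, even in a Hilbert space. However, for each $k\ge2$ we construct such a set, for some $\sigma<1$ and in some Euclidean space, which is homeomorphic to the product of the $k$-sphere and a ball. Thus the circle is excluded while all higher spheres occur. In particular, contractibility for all $\sigma<1$ cannot be reached by applying (1.1) only to the normals produced by nearest points.

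Section 2 collects the tools. Section 3 proves the retraction theorem and Sect. 4 applies it to multimappings. Simple connectedness is established in Sect. 5, and the noncontractible sets are built in Sect. 6.

## 2 Notation and Preliminaries

All spaces are real Hilbert spaces, and products carry the Euclidean product norm. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $\mathbb B$ for the closed unit ball, $\operatorname{ri}$ for the relative interior and $d_S(x)=d(x,S)$ for the distance to $S$. By convention, $B(x,+\infty)$ is the whole space and $d(x,\emptyset)=+\infty$. Smooth means $C^\infty$.

### 2.1 Normal and Tangent Cones

The Fréchet, limiting and Clarke normal cones are denoted by $N^F\subset N^L\subset N^C$. For a closed set $S\subset\mathbb R^n$ we use the following facts from [15, Chapter 6]. The graph of $N^L(S;\cdot)$ is the closure of the graph of $N^F(S;\cdot)$. The cone $N^C(S;a)$ is the closed convex hull of $N^L(S;a)$. Its polar $T^C(S;a)$ consists of the vectors $v$ such that $d_S(x+tv)/t\to0$ as $S\ni x\to a$ and $t\downarrow0$.

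Using a finite net of unit vectors in $T^C(S;a)$, one gets for every $\varepsilon>0$ some $\eta>0$ such that

$$d_S(x+v)\le\varepsilon\|v\|\quad\text{for all }x\in S\cap B(a,\eta),\ v\in T^C(S;a)\cap B(0,\eta).\tag{2.1}$$

**Proposition 2.1** *Let $A$ be a nonempty locally compact subset of a closed set $S\subset\mathbb R^n$. There is $a\in A$ such that*

$$N^C(S;a)\subset\liminf_{i\to\infty}N^C(S;a_i)\tag{2.2}$$

*for every sequence $(a_i)$ in $A$ converging to $a$.*

*Proof* By Fort's theorem [8], an upper semicontinuous multimapping with nonempty compact values in a metric space is lower semicontinuous on a residual set. Since $A$ is a Baire space, the multimapping $A\ni x\mapsto N^L(S;x)\cap\mathbb B$ is lower semicontinuous at some point $a$. The right side of (2.2) is then a closed convex cone containing $N^L(S;a)$. □

We also need the following case of the fuzzy sum rule (see [13, Theorem 2.33]).

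**Theorem 2.1** *Let $u$ be a local minimizer of a continuous convex function $g$ over a closed subset $S$ of a Hilbert space. For every $\varepsilon>0$ there are $u'\in S\cap B(u,\varepsilon)$ and $u''\in B(u,\varepsilon)$ with $0\in\partial g(u'')+N^F(S;u')+\varepsilon\mathbb B$.*

### 2.2 Normally $\omega(\cdot)$-regular Sets

**Definition 2.1** ([1, 14]) Let $\omega:\mathbb R_+\to\mathbb R$ satisfy $\omega(0)=0$. A set $S$ is *$C$-normally $\omega(\cdot)$-regular relative to an open set $V$* if (1.1) holds for all $x,x'\in S\cap V$ and $v\in N^C(S;x)$. The set $V$ is omitted when it is the whole space. The $F$- and $L$-versions use $N^F$ and $N^L$. For $\omega(t)=\sigma t$ we speak of *normal $\sigma$-regularity*.

For closed subsets of $\mathbb R^n$, passing to limits shows that $F$- and $L$-normal $\sigma$-regularity coincide.

*Remark 2.1* Let $S\subset\mathbb R^n$ be nonempty, closed and $F$-normally $\sigma$-regular with $0\le\sigma<1$. Let $b=\sum\lambda_ix_i$ be a convex combination of points of $S$ lying in a ball of radius $r$. If $p$ is a nearest point of $b$ in $S$ and $d=\|b-p\|$, then

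$$d^2=\sum\lambda_i\langle b-p,x_i-p\rangle\le\sigma d\sqrt{d^2+r^2}.$$

Hence $d_S(b)\le\alpha r$ with $\alpha=\sigma/\sqrt{1-\sigma^2}$, which is the $\alpha$-paraconvexity of $S$. Michael [12] proved that such a set is an absolute retract when $\alpha<1$, that is, when $\sigma<1/\sqrt2$. ■

### 2.3 Retracts

A retract of an open subset of $\mathbb R^n$ is an absolute neighborhood retract. If it is nonempty and path connected with trivial homotopy groups, then it is contractible and is an absolute retract (see [9]). The next definition localizes the $\mathcal L$-retracts of H. Ben-El-Mechaiekh and W. Kryszewski [3].

**Definition 2.2** A point $x$ of a closed set $S\subset\mathbb R^n$ is *tame* if there are a neighborhood $U$ of $x$ in $\mathbb R^n$, a real $\ell$ and a continuous mapping $R:U\to S$ with $\|R(z)-z\|\le\ell\,d_S(z)$ on $U$.

The tame points form a relatively open subset of $S$.

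## 3 Retractions onto $C$-normally $\omega(\cdot)$-regular Sets

In this section $S\subset\mathbb R^n$ is nonempty and closed, $V$ is open, $\delta\in\,]0,+\infty]$ and $L:=2^{n+4}$. We work with the condition

$$y-x\notin N^C(S;x)\quad\text{for all }x,y\in S\cap V\text{ with }0<\|y-x\|<\delta.\tag{H}$$

Taking $x'=y$ and $v=y-x$ in (1.1) shows that (H) holds if $S$ is $C$-normally $\omega(\cdot)$-regular relative to $V$ with $\omega(t)<t$ on $]0,\delta[$.

The difficulty is to show that every point is tame. The first two lemmas show that tameness, where it holds, improves to the universal constant $L$. The third will allow us to cross the set of nontame points at a generic point. We begin with a deformation argument of the kind used in metric critical point theory [4].

**Lemma 3.1** *Assume (H). Let $y\in S$ and $r\in\,]0,\delta]$ be such that $B(y,r)\subset V$ and all points of $S\cap B(y,r)$ are tame. Then every compact subset of $S\cap B(y,r)$ is contractible in $S\cap B(y,r)$.*

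*Proof* Put $f:=\|\cdot-y\|$ and fix $s\in\,]0,r[$. Let $x\in S$ with $f(x)=s$. By (H) there is $v\in T^C(S;x)$ with $\kappa:=-\langle\nabla f(x),v\rangle>0$. Let $R$ be given by the tameness of $x$. By (2.1), $R(z+tv)=z+tv+o(t)$ as $S\ni z\to x$ and $t\downarrow0$. Hence, for some $\eta>0$,

$$f(R(z+tv))\le f(z)-\kappa t/2\quad\text{for all }z\in S\cap B[x,\eta],\ t\in[0,\eta].$$

For $\tau\in[0,1]$, set $g_x^\tau(z):=R\big(z+\tau(\eta-\|z-x\|)v\big)$ on $S\cap B(x,\eta)$, and $g_x^\tau(z):=z$ on the rest of $S$. This homotopy starts at the identity and satisfies $f\circ g_x^\tau\le f$. The mapping $g_x^1$ strictly decreases $f$ on $S\cap B(x,\eta)$ and fixes the other points.

Finitely many of these balls cover $S\cap\{f=s\}$. The composition $g$ of the corresponding mappings $g_x^1$ satisfies $f\circ g<s$ on $S\cap B[y,s]$. By compactness, for some $\eta'>0$,

$$g\big(S\cap B[y,s+\eta']\big)\subset B[y,s-\eta'].\tag{3.1}$$

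Given a compact subset of $S\cap B(y,r)$, consider the radii $s$ such that it can be deformed into $B[y,s]$ within $S\cap B(y,r)$. By (3.1), their infimum is zero. Finally, if $R$ is given by the tameness of $y$ and $s$ is small, then $(z,\tau)\mapsto R(z+\tau(y-z))$ contracts $S\cap B[y,s]$ in $S\cap B(y,r)$. □

The next lemma is the classical extension over skeleta (see [9]), with control of the constants.

**Lemma 3.2** *Let $W$ be open. Assume that the conclusion of Lemma 3.1 holds for all $y\in S$ and $r\in\,]0,\delta]$ with $B(y,r)\subset W$. Then, on the open set*

$$\Omega_W:=\big\{z\in\mathbb R^n:L\,d_S(z)<\min\{\delta,\,d(z,\mathbb R^n\setminus W)\}\big\},$$

*there is a continuous mapping $R:\Omega_W\to S$ with $\|R(z)-z\|\le L\,d_S(z)$.*

*Proof* Take a locally finite Whitney triangulation of $\mathbb R^n\setminus S$, so that each simplex $\Delta$ satisfies $\operatorname{diam}\Delta\le d_\Delta:=\min_\Delta d_S$. Keep the simplices which meet $\Omega_W$, together with their faces. We define $R$ on the $j$-skeleton of this complex so that $\|R(z)-z\|\le c_j\,d_S(z)$, where $c_j:=2^{j+3}-7$.

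Each vertex is sent to one of its nearest points in $S$. Assume that $R$ is defined on the $j$-skeleton with $j<n$. Let $\Delta$ be a $(j+1)$-simplex with a vertex $z_0$, and put $y:=R(z_0)$ and $r:=(2c_j+4)d_\Delta$. On $\Delta$ we have $d_S\le2d_\Delta$ and $\|\cdot-y\|\le3d_\Delta$. Therefore $R(\partial\Delta)\subset B(y,r)$.

The simplex $\Delta$ is a face of a simplex containing some $z'\in\Omega_W$. Thus $d_\Delta\le2d_S(z')$ and $\|y-z'\|\le3d_S(z')$, which gives

$$r+\|y-z'\|\le 2c_n\,d_S(z')\le L\,d_S(z').$$

It follows that $r<\delta$ and $B(y,r)\subset W$. So $R$ extends to $\Delta$ with values in $S\cap B(y,r)$, and there $\|R(z)-z\|\le r+3d_\Delta\le c_{j+1}d_S(z)$.

After the last step, set $R(z):=z$ on $S\cap\Omega_W$. The estimate ensures continuity at these points. □

**Lemma 3.3** *Assume (H). Let $(a_i)$ and $(x_i)$ be sequences in $S$ converging to $a\in S\cap V$, and suppose that (2.2) holds. If $(x_i-a_i)/t_i\to w\ne0$ for some reals $t_i>0$, then $w\notin\operatorname{ri}N^C(S;a)$.*

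*Proof* Put $N:=N^C(S;a)$ and $Z:=N^\perp\subset T^C(S;a)$, and suppose that $w\in\operatorname{ri}N$. Complete $w$ to a basis $w,e^1,\dots,e^{p-1}$ of $\operatorname{span}N$. For small $\eta>0$, the vectors

$$w^l:=w/p+\eta e^l\quad(l<p),\qquad w^p:=w/p-\eta\sum_{l<p}e^l$$

belong to $N$, form a basis of $\operatorname{span}N$ and have sum $w$. By (2.2), choose $w_i^l\in N^C(S;a_i)$ tending to $w^l$, and let $Y_i:=\operatorname{span}\{w_i^1,\dots,w_i^p\}$. For large $i$, the projection $\pi_i$ onto $Z$ parallel to $Y_i$ is well defined. It tends to the orthogonal projection onto $Z$, so we may assume $\|\pi_i\|\le2$.

Let $x_i'$ minimize over $S$ the function

$$g_i(x):=\|\pi_i(x-a_i)\|+\tfrac12\|x-x_i\|.$$

Since $g_i(x_i)=o(t_i)$, we have $\|x_i'-x_i\|=o(t_i)$. We claim that $u_i:=\pi_i(x_i'-a_i)$ is zero for large $i$. Indeed $-u_i\in Z$, so for small $s>0$ inequality (2.1) provides $x''\in S$ within $s\|u_i\|/10$ of $x_i'-su_i$. Then

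$$0\le g_i(x'')-g_i(x_i')\le\big(-1+\tfrac15+\tfrac{11}{20}\big)s\|u_i\|,$$

which forces $u_i=0$.

Thus $(x_i'-a_i)/t_i$ belongs to $Y_i$ and tends to $w$. Its coordinates in the basis $(w_i^l)_l$ tend to $1$, so they are eventually positive. By convexity of the Clarke cone, $x_i'-a_i\in N^C(S;a_i)\setminus\{0\}$ for large $i$. This contradicts (H). □

We can now prove the main result of the section.

**Theorem 3.1** *Let $S\subset\mathbb R^n$ be nonempty and closed. Assume that $S$ is $C$-normally $\omega(\cdot)$-regular relative to $V$ with $\omega(t)<t$ on $]0,\delta[$, or only that (H) holds. Then:*

(a) *there is a continuous mapping $R:\Omega_V\to S$ with $\|R(z)-z\|\le2^{n+4}d_S(z)$ on the open neighborhood $\Omega_V$ of $S\cap V$;*

(b) *$S\cap B(y,r)$ is an absolute retract for all $y\in S$ and $r\in\,]0,\delta]$ with $B(y,r)\subset V$.*

*If $V=\mathbb R^n$ and $\delta=+\infty$, then $\Omega_V=\mathbb R^n$, so $S$ is a retract of $\mathbb R^n$.*

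*Proof* It suffices to prove that every point of $S\cap V$ is tame. Indeed, Lemmas 3.1 and 3.2 then give (a). The set $S\cap B(y,r)$ in (b) is then a retract of the open set $R^{-1}(B(y,r))$, and Lemma 3.1 shows that it is path connected with trivial homotopy groups.

Suppose that the set $A$ of nontame points of $S\cap V$ is nonempty. It is closed in $V$, hence locally compact. Choose $a\in A$ by Proposition 2.1, and put $N:=N^C(S;a)$ and $T:=T^C(S;a)$.

Apply Lemmas 3.1 and 3.2 with $W:=V\setminus A$, and extend the resulting mapping $R$ by the identity on $A$. For a small open ball $U\subset V$ centered at $a$, the mapping $R$ is then continuous on

$$\Omega':=\{z\in U:L\,d_S(z)<d_A(z)\}\cup(A\cap U)\supset S\cap U,$$

and $\|R(z)-z\|\le L\,d_S(z)$ there. We shall construct, near $a$, a continuous mapping $Q$ such that for some constant $C$

$$Q(z)\in\Omega'\quad\text{and}\quad\|Q(z)-z\|\le C\,d_S(z).\tag{3.2}$$

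This gives $\|R(Q(z))-z\|\le(L+LC+C)\,d_S(z)$. So $a$ is tame, which is a contradiction.

*Case 1: $N$ is not a linear subspace.* There is $v\in T$ with $-v\in\operatorname{ri}N$. Otherwise, separation in $Y:=\operatorname{span}N$ would give a nonzero $u\in Y$ with $\langle u,\cdot\rangle\le0$ on both $T\cap Y$ and $N$. These two cones are polar to each other in $Y$, so $u\in N\cap T=\{0\}$, which is absurd. Moreover $v\neq0$, since $0\notin\operatorname{ri}N$.

For some $\kappa>0$ we have

$$d_A(x+tv)\ge\kappa t\quad\text{for all }x\in S\cap B(a,\kappa),\ t\in\,]0,\kappa[.\tag{3.3}$$

If not, we would find $x_i\in S$ and $a_i\in A$ tending to $a$, and $t_i>0$, with $(x_i-a_i)/t_i\to-v$. Lemma 3.3 excludes this.

Set $Q(z):=z+\kappa^{-1}(2L+2)\,d_S(z)\,v$. For $z\notin S$ near $a$, apply (2.1) and (3.3) at a nearest point of $z$ in $S$. We obtain

$$d_S(Q(z))\le2d_S(z)\quad\text{and}\quad d_A(Q(z))\ge(2L+1)\,d_S(z).$$

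As $Q$ fixes $S$, property (3.2) follows.

*Case 2: $N$ is a linear subspace.* Assume that $a=0$, write points as $(u,w)\in T\times N$, and put $\varepsilon:=1/(5L)$. We claim that for some $\eta>0$ with $B[0,\eta]\subset V$,

$$\|w-w'\|\le\varepsilon\|u-u'\|\quad\text{for all }(u,w)\in S\cap B[0,\eta],\ (u',w')\in A\cap B[0,\eta].\tag{3.4}$$

Otherwise there are $(u_i,w_i)\in S$ and $a_i=(u_i',w_i')\in A$ tending to $0$ with $t_i:=\|w_i-w_i'\|>\varepsilon\|u_i-u_i'\|$. By (2.1), some $x_i\in S$ is at distance $o(t_i)$ from $(u_i',w_i)$. A subsequence of $(x_i-a_i)/t_i$ then tends to a unit vector of $N=\operatorname{ri}N$, against Lemma 3.3.

Decreasing $\eta$, we also get from (2.1)

$$d_S(u,w')\le\varepsilon\|u-u'\|\quad\text{for all }(u',w')\in A\cap B[0,\eta],\ u\in T\cap B[0,\eta].\tag{3.5}$$

By (3.4), $A\cap B[0,\eta]$ is the graph of an $\varepsilon$-Lipschitz mapping on a compact set $A_0\subset T$. Kirszbraun's theorem extends it to an $\varepsilon$-Lipschitz mapping $\varphi:T\to N$. Put $D(u):=d(u,A_0)$. For $z=(u,w)$ near $0$ we have $d_A(z)\ge D(u)$. Using (3.4) and (3.5) with a nearest point $u'$ of $u$ in $A_0$, we also have

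$$d_S(u,\varphi(u))\le2\varepsilon D(u),\qquad\text{and}\qquad\|w-\varphi(u)\|\le2\varepsilon D(u)\ \text{ if }z\in S.$$

Let $Q(u,w):=(u,\widehat w)$, where $\widehat w$ is the projection of $w$ onto the ball $B[\varphi(u),2\varepsilon D(u)]$ of $N$. This mapping is continuous. The function

$$\|Q(z)-z\|=\max\{0,\ \|w-\varphi(u)\|-2\varepsilon D(u)\}$$

is $2$-Lipschitz and vanishes on $S$ near $0$, so it is at most $2d_S(z)$ near $0$. If $D(u)=0$, then $Q(z)\in A$. If $D(u)>0$, then

$$L\,d_S(Q(z))\le4L\varepsilon D(u)<D(u)\le d_A(Q(z)).$$

Hence (3.2) holds in this case too. □

*Remark 3.1* The bound $r\le\delta$ in (b) is optimal. A sphere of radius $\rho$ satisfies (1.1) with $\omega(t)=t^2/2\rho$, so one may take $\delta=2\rho$. For $r>2\rho$, the set $S\cap B(y,r)$ is the whole sphere. ■

*Remark 3.2* It is not enough to assume (H) for a single point $y$. Consider $S=\{(s,\pm s^2(1-s)^2):0\le s\le1\}$ and $y=0$. The norm has positive derivative along both arcs, and $(-1,0)\in T^C(S;(1,0))$. Thus $y-x\notin N^C(S;x)$ for all $x\in S\setminus\{y\}$, although $S$ is homeomorphic to a circle. ■

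## 4 Continuous Solutions for Multimappings with Normally $\omega(\cdot)$-regular Graph

Assumptions (i) and (ii) below are those of [14, Theorem 4.1] with $\rho=+\infty$, imposed at one point. We combine Theorem 3.1 with a Lyusternik-Graves iteration. In contrast with the selection theorem of A.L. Dontchev [6], no convexity of the inverse images is required.

**Theorem 4.1** *Let $M:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph $G$, let $\overline z=(\overline x,\overline y)\in G$, and let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\omega(0)=0$. Assume that for some reals $\alpha,\beta>0$:*

(i) *$B(\overline y,\beta)\subset M(B[\overline x,\alpha])$ and $\beta>\omega\big(\sqrt{\alpha^2+\beta^2}\big)$;*

(ii) *$G$ is $C$-normally $\omega(\cdot)$-regular relative to $B\big(\overline z,\sqrt{\alpha^2+\beta^2}\big)$;*

(iii) *$\omega(t)<t$ for all small $t>0$.*

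*Then there are a real $\gamma$ and a continuous mapping $s$, defined near $\overline z$, such that*

$$y\in M(s(x,y))\quad\text{and}\quad\|s(x,y)-x\|\le\gamma\,d_G(x,y)\le\gamma\,d(y,M(x)).$$

*Proof* Suppose that $(0,y^\star)\in N^C(G;\overline z)$ with $\|y^\star\|=1$. For $0<\beta'<\beta$, choose $x\in B[\overline x,\alpha]$ with $\overline y+\beta'y^\star\in M(x)$. Then (ii) gives $\beta'\le\omega\big(\sqrt{\alpha^2+\beta^2}\big)$, which contradicts (i) as $\beta'\uparrow\beta$.

Let $\pi(x,y):=y$. By the previous paragraph, the convex cone $\pi(T^C(G;\overline z))$ has trivial polar, so it equals $\mathbb R^m$. Choose $v_j^\pm\in T^C(G;\overline z)$ projecting to plus and minus the $j$th basis vector. For $e\in\mathbb R^m$, with positive and negative parts $e_j^\pm$ of its coordinates, put

$$h(e):=\sum_j\big(e_j^+v_j^++e_j^-v_j^-\big)\in T^C(G;\overline z).$$

Then $h$ is continuous, $\pi h(e)=e$, and $\|h(e)\|\le C\|e\|$ for some constant $C$.

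By (ii) and (iii), Theorem 3.1 provides a retraction $R$ onto $G$ near $\overline z$, with constant $L=2^{n+m+4}$. By (2.1), there is $\eta>0$ such that

$$\|R(z'+h(e))-z'-h(e)\|\le\|e\|/2\quad\text{for all }z'\in G\cap B(\overline z,\eta),\ \|e\|<\eta.$$

Put $\gamma:=L(2C+3)$. For $z=(x,y)$ with $(1+\gamma)\|z-\overline z\|<\eta$, define

$$z_0:=R(z),\qquad z_{i+1}:=R\big(z_i+h(y-\pi z_i)\big).$$

By induction, these points are well defined and satisfy

$$\|y-\pi z_i\|\le2^{-i}L\,d_G(z),\qquad\|z_{i+1}-z_i\|\le(C+1)2^{-i}L\,d_G(z),\qquad\|z_i-z\|\le\gamma\,d_G(z).$$

They depend continuously on $z$ and converge uniformly. Their limit is a point $(s(x,y),y)$ of $G$ with the required properties. □

*Remark 4.1* Assumption (iii), which [14] does not need for metric subregularity, cannot be dropped here. Let $0<\varepsilon<1/10$ and

$$G:=\{(x,y)\in\mathbb C^2:x^2=\varepsilon^2y^3\},\qquad\overline z:=0,\qquad\alpha=\beta=1.$$

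At each point of $G\cap B(0,\sqrt2)$ one has $|x|\le2\varepsilon$, and each Clarke normal $(x^\star,y^\star)$ satisfies $|y^\star|\le2\varepsilon|x^\star|$, with $y^\star=0$ at the origin. Hence (i) and (ii) hold with $\omega(t)=\min\{t,10\varepsilon\}$. Yet $y^3$ has no continuous square root near $0$. ■

## 5 Simple Connectedness of $F$-normally Regular Sets

In this section $S$ is a nonempty closed $F$-normally $\sigma$-regular subset of a Hilbert space $\mathcal H$, with $0\le\sigma<1$. We put $c:=\frac12\sqrt{1-\sigma^2}$ and $J:=\lceil5/c\rceil$, and we denote by $\mathbb D$ the closed unit disc of the plane.

**Lemma 5.1** *For $x,y\in S$ and $0<h<\|x-y\|$, there is $x'\in S\cap B[x,h]$ with $\|x'-y\|\le\|x-y\|-ch$.*

*Proof* Suppose not. Ekeland's principle then gives $u\in S\cap B[x,2h/3]$ which minimizes $\|\cdot-y\|+\frac32c\|\cdot-u\|$ over $S\cap B[x,h]$. Since $u\ne y$, Theorem 2.1 yields $u'\in S\setminus\{y\}$ and $v\in N^F(S;u')$ with $\|v-e\|<2c$, where $e:=(y-u')/\|y-u'\|$. But normal $\sigma$-regularity gives

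$$\|v-e\|^2\ge\|v\|^2-2\sigma\|v\|+1\ge1-\sigma^2=4c^2,$$

a contradiction. □

These descent steps need not depend continuously on $x$, so they cannot be used directly to shrink a loop. Instead we attach back-and-forth excursions to two loops, which does not change their homotopy classes, until the two loops can be traversed side by side.

**Lemma 5.2** *Let $\gamma:\partial\mathbb D\to S$ be continuous, let $D$ be the diameter of its image, and let $x_0$ be a point of this image. For every $\eta>0$, the loop $\gamma$ has a continuous extension $f:\mathbb D\to B[x_0,(J+1)D]$ with $d_S\circ f\le\eta$.*

*Proof* Choose $h>0$ so small that $a:=(34+2J(J+1))h$ satisfies $a+h\le\eta$. Call *ladder* a finite sequence $(p_i,q_i)$ in $S\times S$ which begins and ends at $(x_0,x_0)$ and satisfies $\|p_{i+1}-p_i\|\le h$ and $\|q_{i+1}-q_i\|\le h$. Its *sides* are the closed polygons with vertices $(p_i)$ and $(q_i)$. Its *width* is the largest of the numbers $d_i:=\|p_i-q_i\|$.

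Consider a ladder of width $w\ge a$. We construct another one, of width at most $w-h$.

If $d_i\ge a/2$, apply Lemma 5.1 $J$ times to obtain a chain $P_i$ in $S$ which starts at $p_i$, has steps of length at most $h$, and gets closer to $q_i$ by at least $ch$ at each step. This is possible because $a/2>(J+1)h$. Define in the same way a chain $Q_i$ from $q_i$ toward $p_i$. Their endpoints $p_i^*$ and $q_i^*$ satisfy

$$\|p_i^*-q_i\|\le d_i-5h\quad\text{and}\quad\|p_i-q_i^*\|\le d_i-5h.$$

If $d_i<a/2$, let both chains be constant, so that $p_i^*=p_i$ and $q_i^*=q_i$.

The new ladder goes from $(p_i^*,q_i^*)$ to $(p_{i+1}^*,q_{i+1}^*)$ in two stages. In the first, the second entry stays at $q_i^*$, while the first entry runs backward through $P_i$, steps from $p_i$ to $p_{i+1}$, and runs through $P_{i+1}$. In the second, the first entry stays at $p_{i+1}^*$, while the second entry does the same with $Q_i$ and $Q_{i+1}$.

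Let $(u,q_i^*)$ be a pair of the first stage. Since $d_{i+1}\le d_i+2h$, we have $\|u-q_i\|\le d_i+3h$. We also have $\|u-p_i\|\le(J+1)h$. If $d_i<a/2$, then $\|u-q_i^*\|\le a/2+3h\le w-h$. If $d_i\ge a/2$, then

$$\begin{aligned}
\|u-q_i^*\|^2&=\|u-q_i\|^2+\|p_i-q_i^*\|^2-d_i^2-2\langle u-p_i,\,q_i^*-q_i\rangle\\
&\le(d_i+3h)^2+(d_i-5h)^2-d_i^2+2J(J+1)h^2\\
&=d_i^2-4d_ih+ah\le(d_i-h)^2.
\end{aligned}$$

The pairs of the second stage are treated symmetrically, with the index $i+1$. So the new width is at most $w-h$. Each new side is the old one with repeated vertices and back-and-forth excursions inserted, and each new vertex is within $Jh$ of an old one.

Now start with $q_i=x_0$ and with points $p_i$ dividing $\gamma$ into arcs of diameter at most $h$. After at most $D/h$ rounds we reach a ladder of width less than $a$, with vertices in $B[x_0,(J+1)D]$. Inside the set $B[x_0,(J+1)D]\cap\{d_S\le a+h\}$, its first side is homotopic to $\gamma$, its second side is homotopic to a constant, and the two sides are joined by the linear homotopy. Hence $\gamma$ is null-homotopic in that set. □

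**Theorem 5.1** *Let $S$ be a nonempty closed $F$-normally $\sigma$-regular subset of a Hilbert space, with $0\le\sigma<1$. Then $S$ is path connected and simply connected. More precisely, for a constant $C$ depending only on $\sigma$:*

(a) *any $x,y\in S$ are joined by a path in $S$ of diameter at most $C\|x-y\|$;*

(b) *any continuous $\gamma:\partial\mathbb D\to S$ has a continuous extension $f:\mathbb D\to S$ with $\operatorname{diam}f(\mathbb D)\le C\operatorname{diam}\gamma(\partial\mathbb D)$.*

*Proof* (a) Let $x\ne y$ and $\theta:=1-c/2$. Lemma 5.1 with $h=\|x-y\|/2$ gives a point of $S$ within $\theta\|x-y\|$ of both $x$ and $y$. Inserting such points dyadically, we obtain polygonal paths $\gamma_j$ with vertices in $S$ and edges of length at most $\theta^j\|x-y\|$. They satisfy $\|\gamma_{j+1}-\gamma_j\|_\infty\le\theta^{j+1}\|x-y\|$. Their uniform limit is a path from $x$ to $y$ in $S\cap B[x,2\|x-y\|/c]$.

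(b) We may assume that $D:=\operatorname{diam}\gamma(\partial\mathbb D)>0$. Put $\eta_j:=2^{-j}D$. We construct continuous extensions $f_j:\mathbb D\to\mathcal H$ of $\gamma$ with $d_S\circ f_j\le\eta_j$. Lemma 5.2 provides $f_0$.

Given $f_j$, triangulate $\mathbb D$ so that the image of each triangle has diameter at most $\eta_j$. Put $f_{j+1}:=\gamma$ on $\partial\mathbb D$. Send each interior vertex to a point of $S$ within $2\eta_j$ of its image under $f_j$, and each remaining edge to a path given by (a). The boundary of each triangle is now a loop in $S$ of diameter at most $C_1\eta_j$. Fill it by Lemma 5.2 with $\eta=\eta_{j+1}$.

Then $\|f_{j+1}-f_j\|_\infty\le C_2\eta_j$, where $C_1$ and $C_2$ depend only on $\sigma$. The uniform limit of $(f_j)$ takes its values in $S$ and satisfies the diameter bound. □

*Remark 5.1* Suppose that in [14, Proposition 4.1] the space $X$ is Hilbert and $\omega(t)=\sigma t$ with $(1+\rho)\sigma<1$. Theorem 5.1 then shows that the solution set $M^{-1}(\overline y)$ is simply connected. ■

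## 6 Noncontractible $F$-normally Regular Sets

We now show that Theorem 5.1 extends to no higher homotopy group. The first step allows us to design the squared distance function freely away from the diagonal. Below, $\nabla_1$ and $D_1$ denote differentiation in the first argument.

**Proposition 6.1** *Let $P\subset\mathbb R^d$ be compact with at least two points, and let $E$ be a smooth symmetric function on $\mathbb R^d\times\mathbb R^d$. Assume that for some reals $\delta,c>0$:*

(i) *$E(p,q)=\frac12\|p-q\|^2$ whenever $\|p-q\|<\delta$;*

(ii) *$d\big(-\nabla_1E(p,q),N^F(P;p)\big)\ge c\|p-q\|$ for all $p,q\in P$.*

*Then there are $n\in\mathbb N$, $\sigma<1$ and a smooth mapping $F:\mathbb R^d\to\mathbb R^n$, bi-Lipschitz on $P$, such that $F(P)$ is $F$-normally $\sigma$-regular.*

*Proof* Let $B$ be a closed ball containing $P$. For a smooth function $\Gamma(p,q)$, let $[\Gamma]$ be the maximum over $B\times B$ of the operator norm of its mixed second derivative, and put

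$$v_\Gamma(p,q):=\nabla_1\Gamma(p,q)-\nabla_1\Gamma(p,p).$$

Then $\|v_\Gamma(p,q)\|\le[\Gamma]\,\|p-q\|$ on $B\times B$, and $v_E=\nabla_1E$ by (i).

Choose a nonzero smooth function $\phi\ge0$ which is radial, radially nonincreasing and supported in $B[0,\delta/2]$. Put $\Phi(p):=\phi(\cdot-p)\in L^2(\mathbb R^d)$ and

$$\Gamma_0(p,q):=\langle\Phi(p),\Phi(q)\rangle=(\phi*\phi)(p-q).$$

The function $\phi*\phi$ is radial, radially nonincreasing and supported in $B[0,\delta]$. Hence (i) gives $v_{\Gamma_0}(p,q)=-\mu\,\nabla_1E(p,q)$ for some $\mu=\mu(p,q)\ge0$.

Choose a symmetric polynomial $\Pi(p,q)$ with $[\Pi+E]\le c/2$. Convolution with $\phi$ is bijective on polynomials, being a nonzero multiple of the identity plus an operator which lowers the degree. After truncation outside a large ball, it follows that each monomial in $p$ agrees near $B$ with $\langle\Phi(p),g\rangle$ for some $g\in L^2(\mathbb R^d)$. So there is a self-adjoint operator $T$ of finite rank such that $\Pi(p,q)=\langle T\Phi(p),\Phi(q)\rangle$ near $B\times B$.

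Fix $\eta>0$ with $\eta\|T\|<1$, and put $F_\infty:=(I+\eta T)^{1/2}\Phi$. Near $B\times B$ we have $\langle F_\infty(p),F_\infty(q)\rangle=(\Gamma_0+\eta\Pi)(p,q)$. The first partial derivatives of $F_\infty$ map $B$ into a compact set. Composing $F_\infty$ with a suitable orthogonal projection of finite rank, we therefore get a smooth mapping $F$ into some $\mathbb R^n$ such that $\Gamma(p,q):=\langle F(p),F(q)\rangle$ satisfies $[\Gamma-\Gamma_0-\eta\Pi]\le\eta c/4$. Consequently

$$\|v_\Gamma(p,q)+(\mu+\eta)\nabla_1E(p,q)\|\le\tfrac34\eta c\|p-q\|\quad\text{on }B\times B.$$

Since $v_\Gamma(p,q)=DF(p)^\star(F(q)-F(p))$, assumption (ii) yields

$$d\big(DF(p)^\star(F(q)-F(p)),\,N^F(P;p)\big)\ge\tfrac14\eta c\|p-q\|\quad\text{for all }p,q\in P.$$

If $w\in N^F(F(P);F(p))$, then $DF(p)^\star w\in N^F(P;p)$ by the definition of Fréchet normals. With $\ell:=\max_B\|DF\|$ we get

$$\|F(q)-F(p)-w\|\ge\frac{\eta c}{4\ell}\|p-q\|\ge c'\|F(q)-F(p)\|,\qquad c':=\frac{\eta c}{4\ell^2}.$$

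The choice $w=0$ shows that $F$ is bi-Lipschitz on $P$ and that $c'\le1$. Minimizing over the nonnegative multiples of $w$ gives (1.1) with $\omega(t)=\sqrt{1-c'^2}\,t$. □

We apply this to the product of an ellipsoid and a folded ball. On the ellipsoid, the distance to a given point has unavoidable critical points. The function $E$ will be chosen so that they fall on the folds, where they cease to be stationary for the limiting cone.

**Theorem 6.1** *For every integer $k\ge2$ there are integers $m,n$, a real $\sigma<1$ and a compact set $S\subset\mathbb R^n$ which is $F$- and $L$-normally $\sigma$-regular and is bi-Lipschitz homeomorphic to the product of the $k$-sphere and the closed $m$-ball.*

*Proof* *Step 1: the ellipsoid.* Let $K\subset\mathbb R^{k+1}$ be an ellipsoidal hypersurface centered at $0$, with pairwise distinct semi-axes. Call the endpoints of its axes *vertices*. Consider the compact set

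$$\Sigma:=\{(x,y)\in K\times K:x\ne y,\ x-y\perp T_xK\}.$$

By a *field* we mean a smooth vector field on $\mathbb R^{k+1}$ which is tangent to $K$ along $K$. We take the semi-axes so close to $1$ that, for all $(x,y)\in\Sigma$ and all fields $X$ with $\|X(x)\|=1$,

$$\|x-y\|>1\quad\text{and}\quad1+\langle DX(x)X(x),x-y\rangle\le-\tfrac12.\tag{6.1}$$

This is possible because the inner product equals $-\|x-y\|$ times a normal curvature of $K$, which is $-2$ for the unit sphere.

If $(x,y)$ and $(y,x)$ both lie in $\Sigma$, then the tangent spaces at $x$ and $y$ are parallel. Hence $y=-x$, and $x$ is a vertex. Since $k\ge2$, we can choose a unit tangent vector $\xi(x)$ at each vertex so that $\xi(x)\perp\xi(-x)$. This is the only use of the assumption $k\ge2$.

There are fields $X_1,\dots,X_m$ and smooth functions $\theta_1,\dots,\theta_m\ge0$ on $\mathbb R^{k+1}$ such that:

(a) $\|X_j(x)\|=1$ whenever $x\in K$ and $\theta_j(x)=0$;

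(b) for each $x\in K$ there are $j,j'$ with $\theta_j(x)=\theta_{j'}(x)=0$ and $X_{j'}=-X_j$;

(c) $X_j(x)\in\mathbb R\,\xi(x)$ for every $j$ and every vertex $x$.

Indeed, for each $x\in K$ take a field of unit length on a small closed ball centered at $x$, vanishing at all vertices other than $x$, and equal to $\xi(x)$ at $x$ if $x$ is a vertex. Take a smooth function $\theta\ge0$ whose zero set is that ball. Extract a finite subcover of $K$ and list each field with both signs.

*Step 2: an auxiliary mapping.* Put $b_j(x,y):=\langle X_j(x),x-y\rangle-\theta_j(x)$. By (b),

$$\max_jb_j(x,y)\ge0\quad\text{for all }x,y\in K.\tag{6.2}$$

Let $O$ be the open set of pairs $(x,y)$ such that $\sum_i\langle X_i(y),X_j(x)\rangle^2<1/400$ for every $j$. By (c), it contains $(x,-x)$ for each vertex $x$. So the compact set $\{(y,x):(x,y)\in\Sigma\setminus O\}$ is disjoint from $\Sigma$. Choose a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on this compact set and to $1$ near $\Sigma$. For $\tau>0$, define

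$$a_j:=\tau\chi\arctan(b_j/\tau),\qquad a:=(a_1,\dots,a_m),\qquad\widetilde a(x,y):=a(y,x).$$

Uniformly on $K\times K$,

$$D_1\widetilde a_i(x,y)X_j(x)=-\chi(y,x)\,\frac{\langle X_i(y),X_j(x)\rangle}{1+b_i(y,x)^2/\tau^2}+O(\tau).$$

We can therefore fix $\tau$ so small that $\|a\|\le1/10$ everywhere and

$$\|D_1\widetilde a(x,y)X_j(x)\|\le\tfrac1{10}\quad\text{for all }(x,y)\in\Sigma\text{ and all }j.\tag{6.3}$$

*Step 3: the folded ball.* Let $(e_j)$ be the canonical basis of $\mathbb R^m$, let $h(\lambda):=\frac14\max_j\lambda_j$, and put

$$\Lambda:=\{(\lambda,h(\lambda)):\lambda\in\mathbb B\}\subset\mathbb R^{m+1}.$$

Let $z=(\lambda,h(\lambda))$ and $z'=(\lambda',h(\lambda'))$ be points of $\Lambda$. Every Fréchet normal at $z$ has nonpositive inner product with the tangent vector $(\lambda'-\lambda,\,h'(\lambda;\lambda'-\lambda))$. This vector is within $\frac12\|\lambda'-\lambda\|$ of $z'-z$. Hence $\Lambda$ is $F$- and $L$-normally $\frac12$-regular.

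Moreover, $h'(\lambda;\cdot)\ge\frac14\langle e_j,\cdot\rangle$ whenever $\lambda_j=\max_i\lambda_i$. For such $j$, a Fréchet normal $(u,s)$ with $s>0$ therefore satisfies $u+\frac s4e_j\in N(\mathbb B;\lambda)$, the normal cone of convex analysis. Passing to limits gives

$$(u,4)\in N^L(\Lambda;z)\ \Longrightarrow\ u+e_j\in N(\mathbb B;\lambda)\ \text{ for some }j\text{ with }\lambda_j=\max_i\lambda_i.\tag{6.4}$$

*Step 4: the function $E$.* Let $P:=K\times\Lambda$. For $\varepsilon>0$ and $z=(\lambda,t)\in\mathbb R^m\times\mathbb R$, put

$$\psi(w):=2\sqrt{\varepsilon^4+\|w\|^2},\qquad\Psi(x,y,z):=\psi(\lambda-a(x,y))-4t.$$

Let $\zeta$ be a smooth function of $\|x-y\|$, equal to $0$ for $\|x-y\|\le\frac12$ and to $1$ for $\|x-y\|\ge1$. For $p=(x,z)$ and $q=(y,z')$, define the symmetric function

$$E(p,q):=\tfrac12\|x-y\|^2+\tfrac\varepsilon2(1-\zeta)\|z-z'\|^2+\varepsilon\zeta\big(\Psi(x,y,z)+\Psi(y,x,z')\big).$$

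We claim that, for $\varepsilon$ small enough,

$$-\nabla_1E(p,q)\notin N^L(P;p)=(T_xK)^\perp\times N^L(\Lambda;z)\quad\text{for all distinct }p,q\in P.\tag{6.5}$$

Suppose that (6.5) fails at pairs $(p,q)$ along a sequence $\varepsilon\to0$. We may assume that $(x,y)\to(\overline x,\overline y)$. Since $\|\nabla\psi\|\le2$, we have $\nabla_xE=x-y+O(\varepsilon)$. Thus either $\overline x=\overline y$ or $(\overline x,\overline y)\in\Sigma$.

If $\overline x=\overline y$, then $\zeta$ eventually vanishes near $(x,y)$. So $x-y\perp T_xK$ and $z'-z\in N^L(\Lambda;z)$. By (6.1) and Step 3 we get $p=q$, which is excluded.

If $(\overline x,\overline y)\in\Sigma$, then eventually $\zeta=\chi=1$ near $(x,y)$. By (6.4), there is an index $j$, constant along a subsequence, such that $\lambda_j=\max_i\lambda_i$ and

$$e_j-\nabla\psi(\lambda-a(x,y))\in N(\mathbb B;\lambda).$$

If $\|\lambda\|=1$, this implies $\langle\nabla\psi(\lambda-a),\lambda\rangle\le1$. But $\|a\|\le1/10$ makes that inner product at least $1.8/\sqrt{\varepsilon^4+1.21}>1$. Hence $\|\lambda\|<1$ and $\nabla\psi(\lambda-a)=e_j$, that is,

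$$\lambda=a(x,y)+\frac{\varepsilon^2}{\sqrt3}\,e_j.$$

By (6.2), $\lambda_j\ge\max_ia_i(x,y)\ge0$, so $a_j(x,y)\ge-\varepsilon^2/\sqrt3$. For small $\varepsilon$ this gives $b_j(x,y)\ge-\varepsilon^2$, which means

$$\langle X_j(x),x-y\rangle\ge\theta_j(x)-\varepsilon^2\ge-\varepsilon^2.\tag{6.6}$$

The left side tends to $0$. Therefore $\theta_j(\overline x)=0$, and so $\nabla\theta_j(\overline x)=0$, $b_j(\overline x,\overline y)=0$ and $\|X_j(\overline x)\|=1$. By (6.1),

$$D_1a_j(\overline x,\overline y)X_j(\overline x)=D_1b_j(\overline x,\overline y)X_j(\overline x)\le-\tfrac12.\tag{6.7}$$

On the other hand, $\langle\nabla_xE,X_j(x)\rangle=0$. Together with $\nabla\psi(\lambda-a)=e_j$ and (6.6), this yields

$$-\varepsilon\le\frac1\varepsilon\langle X_j(x),x-y\rangle\le D_1a_j(x,y)X_j(x)+2\|D_1\widetilde a(x,y)X_j(x)\|.$$

In the limit, (6.3) and (6.7) give $0\le-\frac12+\frac15$. This contradiction proves (6.5).

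*Step 5: conclusion.* Fix $\varepsilon$ satisfying (6.5), and make the linear change of variables $z\mapsto\sqrt\varepsilon z$, which preserves (6.5). Assumption (i) of Proposition 6.1 then holds with $\delta=\frac12$.

For nearby points, both $K$ and $\sqrt\varepsilon\Lambda$ satisfy (1.1) for Fréchet normals with $\omega(t)=t/2$. By the Cauchy-Schwarz inequality, so does their product. This gives assumption (ii) near the diagonal. Away from the diagonal, (ii) follows from (6.5), the compactness of $P$ and the closedness of the graph of $N^L(P;\cdot)$. Proposition 6.1 now provides the set $S$. □

*Remark 6.1* By Theorem 3.1, each set of Theorem 6.1 is met a second time by one of its Clarke normal rays, although its nonzero limiting normals make an angle of at least $\arccos\sigma$ with all chords issued from their base points.

Let $\sigma^*$ be the supremum of the constants $\sigma$ for which every nonempty closed $F$-normally $\sigma$-regular subset of every Euclidean space is contractible. Remark 2.1 and Theorem 6.1 give $1/\sqrt2\le\sigma^*<1$, whereas the corresponding constant for Clarke normals is exactly $1$. We do not know the value of $\sigma^*$, nor whether Theorem 3.1 has an analogue in infinite-dimensional Hilbert spaces. ■
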